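# ROOT-$n$ PRICING OF INTEREST RATE DERIVATIVES FROM BENCHMARK PRICES WHEN DRIFT AND DIFFUSION ARE BOTH NONPARAMETRIC

Claude

*Autonomous unpublished manuscript*

Aït-Sahalia (1996a) showed that derivative prices estimated from data at a fixed sampling interval are root-$n$ asymptotically normal when the diffusion is nonparametric and the drift is parametric. We remove the parametric restriction on the drift. The spot rate is a stationary diffusion on $(0,\infty)$ with discrete spectrum, regular tails and $s\ge2$ times continuously differentiable coefficients, and the market price of risk is bounded. When the latter is known, the error in a plug-in price is a root-$n$ term plus the delta of the security times one random variable common to all securities. Delta-neutral portfolios can therefore be priced at rate root-$n$. For any other portfolio, the best rate attainable from spot rate data is $n^{-(s+2)/(2s+5)}$. One exactly observed bond price restores root-$n$ normality for bonds, caps, swaps and bond options. A parametric market price of risk can be calibrated at the same time from further prices, under identification and rank conditions.

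KEYWORDS: Nonparametric diffusion, fixed sampling interval, eigenfunction estimation, bond options, delta, optimal rate of convergence.

## 1. INTRODUCTION

IN A ONE-FACTOR MODEL OF THE TERM STRUCTURE, the price of a derivative solves a partial differential equation whose coefficients come from the dynamics of the spot rate. These dynamics have to be estimated, usually from observations taken at a fixed interval. Nonparametric estimators protect against misspecification but converge slowly, and one would like to know how much of this slowness reaches the prices.

Theorem 3 of Aït-Sahalia (1996a) gives a favorable answer when only the diffusion function is nonparametric: prices are asymptotically normal at rate $n^{1/2}$. The drift must belong to a parametric family, since this is what identifies the diffusion from the marginal density. The restriction matters in practice. Aït-Sahalia (1996b) traces the rejection of standard spot rate models mainly to their linear drift.

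Later work has gone in two directions. Kristensen (2010) studies likelihood estimation when one of the two coefficients is parametric, and Kristensen (2008) transfers the limit theory of parametric, semiparametric and nonparametric preliminary estimators to prices. Kernel estimators of both coefficients, such as those of Bandi and Phillips (2003), need the sampling interval to shrink.

The second direction keeps the interval fixed. Hansen, Scheinkman, and Touzi (1998) identify both coefficients from the marginal density and one eigenpair of the transition operator; see also Chen, Hansen, and Scheinkman (2009). Gobet, Hoffmann, and Reiß (2004) find the minimax rates for the coefficients of a diffusion reflected in a compact interval. Nickl and Söhl (2017), Chorowski (2018) and Nickl (2024) develop this theory on bounded domains. We know of no limit theory for derivative prices at a fixed interval when neither coefficient is parametric.

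This paper provides one, on the state space $(0,\infty)$. Theorem 1 shows that the slow part of the pricing error is one-dimensional: to first order, it acts as if the current spot rate had been misread. Theorem 2, the main result, removes this part. Aït-Sahalia fits the market price of risk to a fixed set of observed prices by least squares. We add one scalar to that fit, and obtain root-$n$ normality with no parametric form for the drift. Theorem 3 shows that spot rate data alone cannot achieve this unless the portfolio is delta neutral, and that the rate in Theorem 1 is sharp.

We impose some conditions that Aït-Sahalia does not. The transition operator is compact. The tails obey growth conditions that admit the square-root model with shape parameter above two and models with nonlinear drift, but exclude a power-law upper tail for the spot rate. The market price of risk is bounded, and the benchmark prices are exact prices under the true model. The securities are those listed in Section 4.1.

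Section 2 recalls the identification argument and Section 3 builds the estimator. Section 4 states the theorems, Section 5 applies them to bonds and bond options, and Section 6 concludes. Appendices 1 and 2 list the assumptions. Appendices 3 and 4 contain the proofs.

## 2. IDENTIFICATION OF THE DRIFT AND DIFFUSION FUNCTIONS

We work with $X_t=\log r_t$, so that the spot rate is $R(X_t)$ with $R(x)=e^x$. Let

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{2.1}$$

The data are $X_0,\dots,X_n$, the sampling interval being the unit of time. Assumptions A1–A3 require $s\ge2$ derivatives, stationarity, regular tails and a discrete spectrum.

Let $\pi$ be the stationary density and put $S=\sigma^2\pi/2$. The generator is $Lf=(Sf')'/\pi$. The pair $(\pi,S)$ determines the model, because $\sigma^2=2S/\pi$ and $\mu=S'/\pi$. We write $\langle f,v\rangle=\int fv\pi$, $\|\cdot\|_p$ for the norm of $L^p=L^p(\pi)$, and $\|\cdot\|=\|\cdot\|_2$.

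Let $P_t$ be the transition semigroup and $P=P_1$. The largest eigenvalue of $P$ below one is $\kappa=e^{-\nu}$. It is simple, and its eigenfunction $\varphi$ can be normalized so that $\|\varphi\|=1$ and $\varphi'>0$ (Lemma 2). Define the tail $\mathcal T_x$ as $(-\infty,x]$ if $x<0$ and $(x,\infty)$ if $x\ge0$, and let $\operatorname{sgn}(0)=1$. Integrating $L\varphi=-\nu\varphi$ gives the formula of Hansen, Scheinkman, and Touzi (1998):

$$S=\frac{N}{\varphi'},\qquad N(x)=\nu\operatorname{sgn}(x)\int_{\mathcal T_x}\varphi\pi. \tag{2.2}$$

The process $\varphi(X_t)$ has a linear drift. To assume that the spot rate has a linear mean-reverting drift is thus to assume that $\varphi$ is known up to an affine map, and (2.2) then reduces to Aït-Sahalia's density matching. Here $\varphi$ must be estimated.

## 3. NONPARAMETRIC ESTIMATION OF THE MODEL

We adapt the spectral estimator of Gobet, Hoffmann, and Reiß (2004) to an unbounded state space. The tuning sequences are

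$$b=n^{-\beta},\qquad h=n^{-\gamma},\qquad \tau_1=n^{-1+\beta+\delta},\qquad \tau_2=n^{-1/2-\delta}.$$

Assumption A4 specifies the exponents and a kernel $K$. Put $K_h=h^{-1}K(\cdot/h)$.

*Step 1: the density.* Let $\tilde\pi(x)=(2nh_0)^{-1}\sum_{i=1}^n1\{|X_i-x|\le h_0\}$, with $h_0=n^{-1/3}$.

*Step 2: the eigenpair.* Let $I$ be the union of the cells $[jb,(j+1)b)$ that meet the interval between the empirical $\tau_1$ and $1-\tau_1$ quantiles. Let $\mathcal V$ consist of the functions that vanish off $I$ and are polynomials of degree at most $s+1$ on each cell. Define

$$\hat M_0(f,v)=\frac1{2n}\sum_{i=1}^n\{f(X_{i-1})v(X_{i-1})+f(X_i)v(X_i)\},$$

$$\hat M_1(f,v)=\frac1{2n}\sum_{i=1}^n\{f(X_{i-1})v(X_i)+f(X_i)v(X_{i-1})\}.$$

Let $(\hat\kappa,\tilde\varphi)$, with $\tilde\varphi\in\mathcal V$, be the eigenpair with the second largest eigenvalue of

$$\hat M_1(\tilde\varphi,v)=\hat\kappa\hat M_0(\tilde\varphi,v)\quad\text{for all }v\in\mathcal V. \tag{3.1}$$

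*Step 3: the function $1/S$.* Put

$$\hat\nu=-\log\hat\kappa,\qquad \hat\varphi=K_h*\tilde\varphi,\qquad \hat N(x)=\hat\nu\operatorname{sgn}(x)\int_{\mathcal T_x}\tilde\varphi\tilde\pi,\qquad \tilde\rho=\hat\varphi'/\hat N.$$

The scale and sign of $\tilde\varphi$ cancel in $\tilde\rho$. For the analysis we may therefore normalize $\langle\tilde\varphi,\varphi\rangle=1$.

*Step 4: clipping.* For a function $f$, let $\bar f(x)$ be its average over $[x-n^{-\delta},x+n^{-\delta}]$, and let $f^\flat$ be the median of $\bar f/2$, $f$ and $2\bar f$. Let $D$ be the interval between the empirical $\tau_2$ and $1-\tau_2$ quantiles. On $D$, set

$$\hat\pi=\tilde\pi^\flat,\qquad \hat S=1/\tilde\rho^\flat.$$

These functions are well defined and positive with probability tending to one. On the remaining event, all estimated prices are set to zero.

## 4. PRICING DERIVATIVE SECURITIES

### 4.1. The Plug-In Price

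The market price of risk is $\lambda\cdot\ell(x)$, where $\ell$ is a known vector of bounded functions and $\lambda$ has true value $\lambda_0$ (Assumption A5). A constant market price of risk corresponds to $\ell=1$. A security with payoff $g$ and payment rate $c$ has a price that solves

$$\pi\,\partial_tU=(SU')'-(\lambda\cdot\ell)\sqrt{2S\pi}\;U'-R\pi U+\pi c,\qquad U(\cdot,0)=g. \tag{4.1}$$

Here $t$ is time to maturity, primes are derivatives in $x$, and the solution meant is the risk-neutral expectation of the discounted payments.

A *portfolio* is a finite linear combination of securities of two kinds, each with a positive maturity $T$.

1. *Direct claims.* The functions $g(x)$ and $c(x)$ are known, measurable and slow in the sense of Appendix 1. Polynomial growth in $r$ is allowed. Bonds, swaps, caps, floors and digital options on the spot rate are examples.
2. *Bond options.* Here $c=0$ and $g=(B-K^*)^+$, where $B$ is the price function of a discount bond with positive remaining maturity and $\inf B<K^*<\sup B$ under the true model.

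The plug-in price $\hat U(\lambda)$ is the weak solution of (4.1) on $D$, with $(\hat\pi,\hat S)$ in place of $(\pi,S)$ and Neumann boundary conditions. For a bond option the payoff is $(\hat B-K^*)^+$, where $\hat B$ is computed in the same way.

Fix the current state $x_0$. From now on $U$, $\hat U$ and the delta $U'$ denote values at $x_0$ for the given portfolio. We also use the scaled deltas

$$J=SU',\qquad \hat J=\hat S\hat U'.$$

The product $\hat S\hat U'$ is continuous in $x$ even where $\hat S$ is not.

### 4.2. The Distribution of Plug-In Prices

The first step is a deterministic expansion. Take any interval $D$, possibly $\mathbb R$, and any measurable $\hat\pi,\hat S$ on $D$ with $\hat\pi/\pi$ and $\hat S/S$ in $[1/3,3]$. Put $e_\pi=\hat\pi/\pi-1$, $e_S=\hat S/S-1$ and

$$\eta^2=\int_D(e_\pi^2+e_S^2)\pi+\pi(D^c)+|\lambda-\lambda_0|^2.$$

The number $\theta<1/2$ below is the tail exponent in Assumption A2.

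LEMMA 1: *Assume A1–A3 and A5. For each portfolio and each $\varepsilon\in(0,1)$ there are functions $\alpha,\omega$, a vector $U_\lambda$ and a constant $C$ such that, whenever $\eta$ is small enough,*

$$\Big|\hat U(\lambda)-U-\int_D(\alpha\pi e_\pi-\omega\varphi'e_S)-U_\lambda\cdot(\lambda-\lambda_0)\Big|\le C\eta^{2-\varepsilon}, \tag{4.2}$$

$$|\hat U(\lambda)-U|+|\hat J(\lambda)-J|\le C\eta^{1-\varepsilon}. \tag{4.3}$$

*The function $\omega$ is locally absolutely continuous off $x_0$, and*

$$|\alpha|+|\omega/S|\le C\pi^{-\varepsilon},\qquad |\omega|+|\omega'|\le C\pi^{1-\theta/2-\varepsilon},\qquad \omega(x_0+)-\omega(x_0-)=-\frac{U'}{\varphi'(x_0)}. \tag{4.4}$$

*The bound (4.3) is uniform over true values $\lambda_0$ in the parameter set.*

The jump in (4.4) drives all our results. By (2.2), $e_S$ contains the derivative of $\hat\varphi-\varphi$. Integration by parts turns this into a weighted average of $\hat\varphi-\varphi$, which converges at rate root-$n$, plus a multiple of its value at $x_0$, which does not.

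Call a statistic *asymptotically linear* if it equals $n^{-1}\sum_{i=1}^n\psi_i+o_p(n^{-1/2})$, where $\psi_i=\psi(X_{i-1},X_i)$ for a fixed function $\psi$ with mean zero and finite variance. Multiplied by $n^{1/2}$, such a statistic converges in law to $N(0,V)$, where

$$V=\operatorname{var}(\psi_1)+2\sum_{j\ge1}\operatorname{cov}(\psi_1,\psi_{1+j})\in[0,\infty). \tag{4.5}$$

THEOREM 1: *Assume A1–A5, and let $\hat U=\hat U(\lambda_0)$. For every portfolio there is an asymptotically linear $\Psi_n$ such that*

$$\hat U-U=U'\,\frac{\hat\varphi(x_0)-\varphi(x_0)}{\varphi'(x_0)}+\Psi_n+O_p(h^{s+2}). \tag{4.6}$$

*Moreover:*

(i) *If $\gamma=1/(2s+5)$, then $\hat U-U=O_p(n^{-(s+2)/(2s+5)})$.*

(ii) *If $\gamma>1/(2s+5)$, then $(nh)^{1/2}(\hat U-U)\xrightarrow{d}N(0,(U')^2V_0)$, where*

$$V_0=\frac{\operatorname{var}(\varphi(X_1)\mid X_0=x_0)}{2\kappa^2\pi(x_0)\varphi'(x_0)^2}\int K^2.$$

(iii) *If $\gamma>1/(2s+4)$ and $U'=0$, then $n^{1/2}(\hat U-U)\xrightarrow{d}N(0,V)$, with $V$ of the form (4.5).*

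### 4.3. Root-$n$ Prices from Benchmarks

Suppose that the current prices of finitely many benchmark portfolios are observed. Bold letters stack the corresponding quantities, so $\mathbf U$ is the observed price vector. Let $(\hat\lambda,\hat\zeta)$ minimize

$$\big|\hat{\mathbf U}(\lambda)-\zeta\,\hat{\mathbf J}(\lambda)-\mathbf U\big|^2\quad\text{over }\lambda\in\Lambda,\ |\zeta|\le1/\log n, \tag{4.7}$$

where $\Lambda$ is the parameter set. Price any portfolio by

$$U^*=\hat U(\hat\lambda)-\hat\zeta\,\hat J(\hat\lambda). \tag{4.8}$$

With $\zeta$ held at zero, (4.7) is the calibration in Assumption A9 of Aït-Sahalia (1996a). The extra parameter is a linearized shift of the state. Recovering a latent state from prices is a familiar device (Pearson and Sun (1994), Andersen, Fusari, and Todorov (2015)). Here the state is known, and the shift absorbs the estimation error in $\varphi(x_0)$.

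THEOREM 2: *Assume A1–A5 with $\gamma>1/(2s+4)$. Let the benchmark prices be exact and satisfy the identification and rank conditions A6. Then, for every portfolio, $U^*-U$ is asymptotically linear. In particular,*

$$n^{1/2}(U^*-U)\xrightarrow{d}N(0,V), \tag{4.9}$$

*with $V$ of the form (4.5). The convergence holds jointly for finitely many portfolios and for $n^{1/2}(\hat\lambda-\lambda_0)$.*

The target in (4.9) is the true price at the true spot rate. When $V>0$, confidence intervals can be formed by subsampling, which needs only convergence in law and strong mixing (Politis and Romano (1994)).

### 4.4. The Limit of What Spot Rate Data Can Deliver

Let $\mathcal K$ be the Banach space of $C^{s+2}$ functions that vanish off $[x_0-1,x_0+1]$. For small $k\in\mathcal K$, define *model $k$* by keeping $\pi$ and replacing $1/S$ with $1/S+k'$. Gobet, Hoffmann, and Reiß (2004) also perturb $S$ at fixed $\pi$ in their lower bounds. Model $k$ satisfies A1–A3. Its coefficients agree with $(\mu,\sigma)$ off a compact set and tend to them in $C^s$ as $k\to0$. Let $U_k$ be the price in model $k$.

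THEOREM 3: *Assume A1–A3 and A5, let $\lambda_0$ be known, and take a portfolio with $U'\ne0$. Let $a_n=o(n^{-(s+2)/(2s+5)})$ be positive. For every sequence of estimators $T_n(X_0,\dots,X_n)$, every ball around $0$ in $\mathcal K$ contains a $k$ such that $T_n-U_k$ is not $O_p(a_n)$ under model $k$.*

The rate in Theorem 1(i) therefore cannot be improved, even if $\pi$ is known and no uniformity across models is asked for. In particular, Theorem 2 would be false without information beyond the spot rate sample.

## 5. DISCOUNT BONDS AND BOND OPTIONS

### 5.1. A Single Benchmark

The delta of a discount bond is strictly negative (Lemma 6). If $\lambda_0$ is known, any one bond therefore satisfies A6. With probability tending to one, (4.8) then takes the following explicit form.

COROLLARY 1: *Assume A1–A5 with $\gamma>1/(2s+4)$ and $\lambda_0$ known. Let $B$ be the exact current price of one discount bond. For every portfolio, the estimator*

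$$U^*=\hat U-\frac{\hat J}{\hat J_B}\,(\hat B-B)$$

*satisfies (4.9), where $\hat J_B$ is the estimated scaled delta of the bond.*

The correction is the estimated hedge ratio times the model's error on the bond.

### 5.2. Models Covered

Table I gives examples that satisfy A1–A3. Their coefficients can also be changed in any $C^s$ manner on a compact subset of $(0,\infty)$, as long as the volatility stays positive. Such a change only multiplies each tail of $\pi$ and $S$ by a constant.

TABLE I
SPOT RATE MODELS SATISFYING A1–A3

| Drift of $r$ | Volatility of $r$ | Restrictions |
|---|---|---|
| $a_1(a_0-r)$, with $a_0,a_1>0$ | $vr^{1/2}$ | $p=2a_0a_1/v^2>2$, and $s\ge2$ with $s>(p+4)/(p-2)$ |
| $a_1(a_0-r)$, with $a_0,a_1>0$ | $vr^{q}$ | $1/2<q<1$, any $s\ge2$ |
| $a_1r(a_0-\log r)$, with $a_1>0$ | $vr$ | any $s\ge2$ |
| $a_{-1}/r+a_0+a_1r-a_2r^2$, with $a_{-1},a_2>0$ | $vr^q$ | $0<q<3/2$, any $s\ge2$ |

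To check A2, note that in each row $\mu/\sigma^2$ and $1/\sigma^2$ are finite linear combinations of $x$ and powers of $r$. In the third row $\pi$ is Gaussian. At the lower end of the first row, $\pi\asymp r^p$, both functions are bounded, and $\theta=1/p$. At every other end $-\log\pi$ grows like a positive power of $r$ or $1/r$, so any $\theta>0$ will do.

By the criterion of Kac and Krein (1958), A3 holds if $\pi(\mathcal T_x)\,|\int_0^x1/S|\to0$ as $|x|\to\infty$. In each row this product is $O(\{\sigma(\log\pi)'\}^{-2})$, which tends to zero.

## 6. CONCLUSIONS

Under our conditions, leaving the drift unspecified adds a single slowly converging number to the pricing problem at a given spot rate. That number enters each price in proportion to its delta. Spot rate data cannot estimate it at rate root-$n$, while one more observed price can.

We have not shown that the variance in Theorem 2 is the smallest possible. Data-driven tuning, noisy benchmarks and several factors are also left open.

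## APPENDIX 1: CONDITIONS FOR ESTIMATION

ASSUMPTION A1: *$\mu$ and $\sigma$ have $s\ge2$ continuous derivatives on $\mathbb R$, and $\sigma>0$. The process is positive recurrent and $X_0$ has density $\pi$.*

A function $f$ is *slow* if for every $\varepsilon>0$ there is a $C$ with $|f|\le C\pi^{-\varepsilon}$.

ASSUMPTION A2: (i) *$\pi(x)\le Ce^{-c|x|}$ for some $C,c>0$, and $\pi$ is monotone near each of $\pm\infty$.*

(ii) *The functions $R$, $(\log\sigma)'$ and $(\log\sigma)''$ are slow. So are the derivatives of orders $0,\dots,s$ of $\mu/\sigma^2$ and $1/\sigma^2$.*

(iii) *$\sigma^2\le C\pi^{-\theta}$ for some $0\le\theta<(s-1)/(2s+4)$.*

ASSUMPTION A3: *$P$ is compact on $L^2$.*

ASSUMPTION A4: *$K$ is smooth, even and supported in $[-1,1]$. It has integral one and vanishing moments of orders $1,\dots,s+1$. The exponents satisfy*

$$\frac1{2s+4}<\beta<\frac{1/2-\theta}3,\qquad \frac1{2s+5}\le\gamma<\beta,\qquad 0<\delta<\min\Big\{\frac\gamma{20},\frac{1/2-\theta-3\beta}8\Big\}.$$

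Such exponents exist by A2(iii). They give $\beta<1/6$, $\delta<1/120$, $\tau_1\le n^{-0.82}$ and $b^{s+2}=o(n^{-1/2})$.

## APPENDIX 2: CONDITIONS FOR PRICING

ASSUMPTION A5: *The components of $\ell$ are bounded and $C^2$, with slow first derivatives. The parameter set $\Lambda$ is compact and contains $\lambda_0$.*

ASSUMPTION A6: *The observed benchmark prices equal their true values $\mathbf U=\mathbf U(\lambda_0)$ at $x_0$, where $\mathbf U(\lambda)$ is computed with the true $(\pi,S)$. One of the following holds.*

(a) *$\Lambda=\{\lambda_0\}$ and $\mathbf J\ne0$.*

(b) *$\lambda_0$ is interior to $\Lambda$, $\mathbf U(\lambda)\ne\mathbf U(\lambda_0)$ for $\lambda\ne\lambda_0$, and the matrix $[\mathbf U_\lambda,\mathbf J]$ has full column rank.*

## APPENDIX 3: AUXILIARY RESULTS

Assumptions A1–A5 are in force. The letter $\varepsilon$ denotes a positive number that can be made arbitrarily small. Like the constants, it may change from line to line. We write $Y_n=O^*(y_n)$ if $Y_n=O_p(n^\varepsilon y_n)$ for every $\varepsilon>0$. Statements about estimators hold on events whose probability tends to one.

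We use three standard facts.

**(F1)** A3 gives a spectral gap, and hence the Poincaré inequality $\nu\operatorname{var}_\pi(f)\le\int S|f'|^2$. It also gives

$$\operatorname{var}\Big(n^{-1}\sum_{i=1}^n\psi(X_{i-1},X_i)\Big)\le Cn^{-1}E\psi(X_0,X_1)^2$$

and the central limit theorem with variance (4.5) (Gordin and Lifšic (1978)). A stationary scalar diffusion with a spectral gap is exponentially absolutely regular (Chen, Hansen, and Carrasco (2010)).

**(F2)** A symmetric Markov semigroup that is compact on $L^2$ is compact on $L^p$ for $1<p<\infty$, and its eigenfunctions belong to all these spaces (Davies (1989, Section 1.6)). Since $\kappa$ is simple, $\kappa-P$ has a bounded inverse on the functions orthogonal to $\varphi$, both in $L^2$ and in $L^4$.

**(F3)** On compact sets, solutions of $\partial_tv=Lv$ satisfy the interior Schauder estimates, and nonnegative solutions satisfy the parabolic Harnack inequality (Lieberman (1996)). In particular, $P_1f(x)\le CP_2f(y)$ for $f\ge0$ and $x,y$ in a compact interval $A$. Integration in $y$ and duality give

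$$\sup_A|Pf|\le C\|f\|_1,\qquad \|Pw\|_\infty\le C\|w\|_1\quad\text{if }w=0\text{ off }A. \tag{A.1}$$

### Tails

LEMMA 2: (i) *The density varies by at most a factor two on $\{y:|y-x|\le c\pi(x)^\varepsilon\}$. Also,*

$$\pi(\mathcal T_x)\ge c\pi(x)^{1+\varepsilon},\qquad \int_{\mathcal T_x}\pi^{1-\varepsilon}\le C\pi(x)^{1-2\varepsilon}.$$

(ii) *The eigenvalue $\kappa$ is simple, and $\varphi,\dots,\varphi^{(s+2)}$ are slow. Moreover $c\pi^{1+\varepsilon}\le N\le C\pi^{1-\varepsilon}$ and $\varphi'\ge c\pi^{\theta+\varepsilon}$.*

PROOF: (i) The function $(\log\pi)'=2\mu/\sigma^2-2(\log\sigma)'$ is slow, so $\pi^\varepsilon$ is Lipschitz. This gives the first claim and the lower bound. The upper bound follows from $\pi\le C\pi(x)$ on $\mathcal T_x$ and $\int\pi^\varepsilon<\infty$.

(ii) An eigenfunction $f$ for $\kappa$ minimizes $\int S|f'|^2/\operatorname{var}_\pi(f)$. The function $\int_0^x|f'|$ has the same numerator and, unless $f$ is monotone, a larger variance. So $f$ is monotone, and (2.2) shows that $f'$ never vanishes. Two independent eigenfunctions would have a combination with $f'(0)=0$, so $\kappa$ is simple.

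For large $|x|$, monotonicity gives $|\varphi(x)|^p\pi(\mathcal T_x)\le\|\varphi\|_p^p$ for every $p$. Hence $\varphi$ is slow. Since $|\varphi|$ is also bounded away from zero in the tails, (i) yields the bounds on $N$. Thus $\varphi'=2N/(\sigma^2\pi)$ is slow and has the stated lower bound. For higher derivatives, differentiate $\varphi''=-2(\mu\varphi'+\nu\varphi)/\sigma^2$. *Q.E.D.*

By (F1), the empirical mass of a nonrandom set of mass $\tau$ is $\tau(1+o_p(1))$ when $n\tau\to\infty$. There are therefore nonrandom intervals, of length $O(\log n)$, such that

$$D^-\subset D\subset D^+\subset I^-\subset I\subset I^+.$$

By Lemma 2 they can be chosen with the following properties.

- $I^\pm$ are unions of cells, and each of their tails has mass of order $\tau_1$. On $I^+$, $\pi\ge n^{-\varepsilon}\tau_1$.
- Each tail of $D^\pm$ has mass of order $\tau_2$. We have $\pi\ge n^{-\varepsilon}\tau_2$ on $D^+$, and $\pi\le n^\varepsilon\tau_2$ off $D^-$.
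- $D^+$ contains the $n^{-\delta}$-neighborhood of $D$.

On $I^+$ slow functions are $O(n^\varepsilon)$. Since $(\log\pi)'$ and $(\log S)'$ are slow, $\pi$ and $S$ change by a factor $1+o(1)$ within distance $n^{-\delta}$ of any point of $I^+$.

### The Eigenpair

Let $\mathcal V^\pm$ be the piecewise polynomial spaces on $I^\pm$, and let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal V^-$. Put $\varphi_n=\Pi\varphi$ and $d=\tilde\varphi-\varphi$. Christensen (2017) gives related expansions for sieve eigenvalues.

LEMMA 3: (i) *$\|d\|+\|\varphi_n-\varphi\|=O^*(\tau_1^{1/2})$, and $\hat\nu-\nu$ is asymptotically linear.*

(ii) *If nonrandom functions $w_n$ converge in $L^4$, then $\langle w_n,d\rangle$ is asymptotically linear.*

(iii) *$(nh)^{1/2}(K_h*d)(x_0)\xrightarrow{d}N(0,\varphi'(x_0)^2V_0)$.*

PROOF: *Preliminaries.* On each cell $\pi$ is constant up to a bounded factor. Hence $\Pi$ is uniformly bounded on each $L^p$ and tends strongly to the identity for $p<\infty$. Taylor's formula and Lemma 2 give

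$$\|(\varphi_n-\varphi)1_{I^-}\|\le Cb^{s+2},\qquad \|\varphi_n-\varphi\|=O^*(\tau_1^{1/2}).$$

For an orthonormal basis $(v_j)$ of $\mathcal V^+$, the function $\Theta=\sum v_j^2$ is at most $C1_{I^+}/(b\pi)$. Therefore

$$\sup\Theta\le n^{1-\delta+\varepsilon},\qquad \|\Theta\|_q\le n^\varepsilon b^{-1}\tau_1^{-1+1/q}.$$

Let $M_0(f,v)=\langle f,v\rangle$ and $M_1(f,v)=\langle Pf,v\rangle$. We claim that $\hat M_0-M_0$ and $\hat M_1-M_1$ tend to zero in operator norm on $\mathcal V^+$. In the basis $(v_j)$, each is an average of centered symmetric matrices whose norms, and the norms of whose second moments, are at most $C\sup\Theta$.

As in Chen and Christensen (2015), we combine coupling with a matrix Bernstein inequality. Split the indices into $\lceil\log^2n\rceil$ residue classes. By Berbee's (1979) lemma and (F1), the terms within every class can be replaced by independent copies, outside an event of vanishing probability. For $t\le1$, the inequality of Tropp (2012) bounds the probability that a class average has norm above $t$ by

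$$2\dim(\mathcal V^+)\exp\{-ct^2n/(\log^2n\,\sup\Theta)\}.$$

A union bound proves the claim.

For nonrandom $f$, let $[f]$ be the supremum of $|(\hat M_0-M_0)(f,v)|+|(\hat M_1-M_1)(f,v)|$ over the unit ball of $\mathcal V^+$. Summing (F1) over the basis and using Hölder's inequality gives

$$E[f]^2\le Cn^{-1}\|\Theta\|_q\|f\|_{2q/(q-1)}^2.$$

Take $q$ near one for $\varphi_n$, and $q=2$ in general. Since $(nb)^{-1}\le\tau_1$,

$$[\varphi_n]=O^*(\tau_1^{1/2}),\qquad [f]=O^*(\tau_1^{1/4})\|f\|_4. \tag{A.2}$$

Finally, put $F=M_1-\kappa M_0$, $\hat F=\hat M_1-\kappa\hat M_0$ and $\mathcal E=\hat F-F$. Note that $F(\varphi,\cdot)=0$.

(i) By the claim and the min–max principle, the three largest eigenvalues of (3.1) converge to those of $P$. All eigenvalues except $\hat\kappa$ therefore stay away from $\kappa$. The functional

$$\hat F(\varphi_n,\cdot)=\mathcal E(\varphi_n,\cdot)+F(\varphi_n-\varphi,\cdot)$$

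has norm $O^*(\tau_1^{1/2})$ on $\mathcal V$. Let $c_j$ be the coordinates of $\varphi_n$ in an $\hat M_0$-orthonormal eigenbasis, with eigenvalues $\hat\kappa_j$. Then $\sum c_j^2(\hat\kappa_j-\kappa)^2=O^*(\tau_1)$, while $\sum c_j^2\to1$. It follows that $|\hat\kappa-\kappa|$ and, after normalization, $\|d\|$ are $O^*(\tau_1^{1/2})$.

Testing (3.1) with $\varphi_n$ gives

$$(\hat\kappa-\kappa)\hat M_0(\tilde\varphi,\varphi_n)=\mathcal E(\varphi_n,\varphi_n)+\mathcal E(\tilde\varphi-\varphi_n,\varphi_n)+F(d,\varphi_n-\varphi).$$

The last two terms are $O^*(\tau_1)$. The first is $\mathcal E(\varphi,\varphi)+o_p(n^{-1/2})$ by (F1). Since $\hat M_0(\tilde\varphi,\varphi_n)\to1$, both $\hat\kappa-\kappa$ and $\hat\nu-\nu$ are asymptotically linear.

(ii) Given $w\in L^4$, let $\chi\perp\varphi$ solve $(\kappa-P)\chi=w-\langle w,\varphi\rangle\varphi$. Since $d\perp\varphi$, we have $\langle w,d\rangle=-F(d,\chi)$. Testing (3.1) with $\Pi\chi$ then gives the identity

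$$\langle w,d\rangle=\mathcal E(\varphi_n,\Pi\chi)+\mathcal E(\tilde\varphi-\varphi_n,\Pi\chi)-(\hat\kappa-\kappa)\hat M_0(\tilde\varphi,\Pi\chi)-F(d,\chi-\Pi\chi).$$

The second term is $O^*(\tau_1^{3/4})\|w\|_4$ by (A.2). So is the third, because $M_0(\tilde\varphi,\Pi\chi)=\langle\Pi\tilde\varphi-\varphi,\chi\rangle$.

The last term is $-\langle Pd-\kappa d,\chi-\Pi\chi\rangle$. Its part off $I^-$ is at most $C\|d\|\tau_1^{1/4}\|\chi\|_4$. On $I^-$ we may subtract any element of $\mathcal V^-$ from the first argument. There $d$ is within $Cb^{s+2}$ of $\mathcal V^-$. Also $Pd$ is within $n^\varepsilon b\|d\|$ of a function constant on cells, because $\int S|(Pd)'|^2\le\|d\|^2$ and $1/\sigma$ is slow. Altogether,

$$\langle w,d\rangle=\mathcal E(\varphi_n,\Pi\chi)+O^*(\tau_1^{3/4}+b\tau_1^{1/2})\|w\|_4+O(b^{s+2})\|w\|. \tag{A.3}$$

This holds for any nonrandom sequence $w=w_n$. If the sequence converges in $L^4$, the remainders are $o_p(n^{-1/2})$ by A4, and $\Pi\chi$ has a limit $\chi_\infty$ in $L^4$. By (F1), the leading term is $\mathcal E(\varphi,\chi_\infty)+o_p(n^{-1/2})$.

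(iii) Apply (A.3) to $w=K_h(x_0-\cdot)/\pi$, for which $\|w\|_p\le Ch^{-1+1/p}$. By A4 the remainders are $o_p((nh)^{-1/2})$. By (A.1), $Pw$ is bounded, so (F2) shows that $\chi-w/\kappa$ is bounded in $L^4$. In addition, $\|\Pi w-w\|\le C(b/h)h^{-1/2}=o(h^{-1/2})$. Using (F1), and (A.1) for the conditional moments, we obtain

$$(K_h*d)(x_0)=\kappa^{-1}\mathcal E(\varphi,w)+o_p((nh)^{-1/2})=n^{-1}\sum_{i=1}^nY_i+o_p((nh)^{-1/2}),$$

where

$$2\kappa Y_i=w(X_{i-1})\{\varphi(X_i)-\kappa\varphi(X_{i-1})\}+w(X_i)\{\varphi(X_{i-1})-\kappa\varphi(X_i)\}.$$

The two summands have the same second moment by reversibility, and their cross moment is bounded by (A.1). Hence $hEY_i^2\to\varphi'(x_0)^2V_0$. Similarly $EY_i^4=O(h^{-3})$.

The conditional mean $E(Y_i\mid X_{i-1})$ equals $(2\kappa)^{-1}\{\varphi Pw-\kappa P(w\varphi)\}(X_{i-1})$ and is bounded in $L^4$. Subtracting it changes the average by $O_p(n^{-1/2})$ and leaves martingale differences $Y_i^0$. These satisfy $\sum E\{(h/n)^{1/2}Y_i^0\}^4=O(1/(nh))$. By (F1), $(h/n)\sum(Y_i^0)^2$ has variance $O(1/(nh))$ and so converges to $\varphi'(x_0)^2V_0$. The martingale central limit theorem (McLeish (1974)) completes the proof. *Q.E.D.*

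### The Coefficients

Put $\tilde e=\tilde\pi/\pi-1$, $e_N=\hat N/N-1$ and $e_\varphi=\hat\varphi'/\varphi'-1$. From the definitions,

$$e_N=\frac{\hat\nu-\nu}\nu+\frac{\hat\nu Z}N,\qquad Z(x)=\operatorname{sgn}(x)\int_{\mathcal T_x}\{d+\varphi_n\tilde e+(\tilde\varphi-\varphi_n)\tilde e\}\pi. \tag{A.4}$$

LEMMA 4: (i) *$\|\tilde e1_{I^+}\|=O^*(n^{-1/3})$. If nonrandom $w_n$ vanish off $I^-$ and converge in $L^2$, then $\langle w_n,\tilde e\rangle$ is asymptotically linear.*

(ii) *$\int_{D^+}(\tilde e^2+e_N^2+e_\varphi^2)\pi=O_p(n^{-1/2-5\delta})$.*

(iii) *On $D$, the ratios $\hat\pi/\pi$ and $\hat S/S$ lie in $[1/3,3]$, and uniformly*

$$e_\pi=\tilde e+O(\tilde e^2),\qquad e_S=e_N-e_\varphi+O(e_N^2+e_\varphi^2).$$

*The value $\eta_n$ of $\eta$ at $\lambda=\lambda_0$ satisfies $\eta_n^2=O_p(n^{-1/2-\delta})$.*

PROOF: (i) On $I^+$, the variance of $\tilde\pi$ is at most $C\pi/(nh_0)$ by (F1). Its bias is at most $n^\varepsilon h_0^2\pi$, since $\pi''/\pi$ is slow. Integration gives the first claim.

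For the second, the bias contributes $O(n^\varepsilon h_0^2)=o(n^{-1/2})$. What remains is the centered sample mean of a moving average of $w_n$. The moving average is uniformly bounded in $L^2$ on functions supported in $I^-$, and tends to the identity on continuous functions of compact support. The averaged $w_n$ therefore has the same limit as $w_n$, and (F1) applies.

(ii) By Cauchy–Schwarz, $|Z|\le O^*(n^{-1/3})\pi^{1/2}$ uniformly on $D^+$. So $|e_N|\le O^*(n^{-1/3})\pi^{-1/2}$ there. This tends to zero uniformly, and $\int_{D^+}e_N^2\pi=O^*(n^{-2/3})$.

Next, $\hat\varphi'-\varphi'=(K_h)'*d+O(h^{s+1}\pi^{-\varepsilon})$ on $D^+$. Young's inequality, the lower bound on $\varphi'$ and $2\theta<1$ give

$$\int_{D^+}e_\varphi^2\pi=O^*(\tau_2^{-2\theta}h^{-2}\tau_1)+O(h^{2s+2}).$$

The first term has exponent at most $-1+\theta+3\beta+2\delta<-1/2-6\delta$. The second is $O(n^{-2/3})$.

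(iii) Let $(f,f_0)$ be $(\tilde\pi,\pi)$ or $(\tilde\rho,1/S)$, and put $e=f/f_0-1$. In the second case $e=(e_\varphi-e_N)/(1+e_N)$. By (ii), the average of $e^2$ over a clipping window centered in $D$ is $O^*(n^{\delta}\tau_2^{-1}n^{-1/2-5\delta})=o_p(1)$, uniformly in the center. Hence $\bar f/f_0\to1$ uniformly on $D$.

It follows that $f^\flat/f_0\in[1/3,3]$, and that $f^\flat=f$ wherever $|e|\le1/4$. The expansions follow from Taylor's formula where $|e|\le1/4$, and from boundedness elsewhere. The bound on $\eta_n$ follows from (ii) and $\pi(D^c)=O(\tau_2)$. *Q.E.D.*

### The Pricing Resolvent

Put $m=\lambda_0\cdot\ell$. Let $\mathbb H$ be the space of complex, locally absolutely continuous functions with $\|v\|_{\mathbb H}^2=\int\{S|v'|^2+(1+R)\pi|v|^2\}<\infty$. Define the bilinear form

$$\mathfrak b_z(u,v)=\int\{Su'v'+m\sigma\pi u'v+(z+R)\pi uv\}.$$

Since $m$ is bounded, the middle term of $\mathfrak b_z(v,\bar v)$ is at most $C\|\sigma v'\|\|v\|$ in modulus. For a large real $z_0>0$, it follows that

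$$|\mathfrak b_z(v,\bar v)|\ge c\|v\|_{\mathbb H}^2+c|z-z_0|\|v\|^2\quad\text{when }|\arg(z-z_0)|\le135^\circ. \tag{A.5}$$

The form therefore generates an analytic semigroup on $L^2$.

This semigroup is the pricing semigroup $Q_t$, which maps a payoff to its discounted risk-neutral expectation. To see this, take $z$ real and large. The resolvent of the process killed on leaving $(-j,j)$ solves a Dirichlet problem, so it is the Galerkin approximation to the resolvent of the form. Functions of compact support are dense in $\mathbb H$: truncate, and multiply by cutoffs linear in the scale function, whose energy tends to zero by recurrence. Letting $j\to\infty$ identifies the two resolvents.

Girsanov's theorem and Hölder's inequality give $|Q_tf|^q\le e^{C_qt}P_t|f|^q$ for each $q>1$. By Stein interpolation, an exponentially bounded semigroup on $L^q$ that is analytic on $L^2$ is analytic on the spaces strictly in between (Ouhabaz (2005, Chapter 3)). For any given large $p$, we can thus move the sector in (A.5) to the right and narrow it, keeping its half-angle above $90^\circ$, so that the resolvent is bounded on it in both $L^p$ and $L^{p/(p-1)}$. These bounds depend on $\lambda_0$ only through a bound on $\sup|m|$.

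Let $\Gamma$ be the boundary of this sector, and let $\mathcal I$ denote Laplace inversion along $\Gamma$ at time $T$. The price function is $\mathcal I[u]$, where $u=u_z$ solves

$$\mathfrak b_z(u,v)=\langle f,v\rangle\quad\text{for all }v\in\mathbb H,\qquad f=g+c/z.$$

The factor $e^{zT}$ decays exponentially on $\Gamma$, so $\mathcal I$ absorbs powers of $|z|$. We write $y\preceq\pi^a$ if $|y|\le C(1+|z|)^C\pi^{a-\varepsilon}$ on $\Gamma$, where $\varepsilon$ can be made arbitrarily small by taking $p$ large.

Let $\Xi(v)$ be either $v(x_0)$ or $\langle w,v\rangle$ with $w$ slow. Let $G=G_z$ solve $\mathfrak b_z(v,G)=\Xi(v)$ for all $v\in\mathbb H$. Put

$$J_z=Su',\qquad H=SG'+m\sigma\pi G.$$

LEMMA 5: *The functions $u,\sigma u',G,\sigma G'$ are $\preceq1$. The functions $J_z,J_z',H,H'$ are $\preceq\pi$, with derivatives taken off $x_0$. The function $H$ jumps by $-1$ at $x_0$ if $\Xi$ is evaluation at $x_0$, and is continuous otherwise.*

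PROOF: The weak equations give

$$J_z'=\pi\{m\sigma u'+(z+R)u-f\},\qquad H'=\pi(z+R)G-\Xi, \tag{A.6}$$

where $\Xi$ is read as the point mass at $x_0$ or as $w\pi$. Testing with functions that are constant near $\pm\infty$ shows that $J_z$ and $H$ vanish at both ends.

We use an elementary local bound. Suppose that $v''=av'+y$ on an interval of length $l$, with $a$ real and $l\sup|a|\le1/2$. Then

$$l\sup|v|+l^2\sup|v'|\le C\int|v|+Cl^2\int|y|.$$

Indeed, for real $v$ there is a point where $|v'|\le Cl^{-2}\int|v|$, and the oscillation of $v'$ is at most $\frac12\sup|v'|+\int|y|$.

For $v=u$ we have $a=2m/\sigma-2\mu/\sigma^2$, which is slow, and $y=2\{(z+R)u-f\}/\sigma^2$. Take an interval of length $l=c\pi(x)^\varepsilon$ around $x$. On it, $\int|u|\le C\pi(x)^{-1/p}\|u\|_p$. Hence $u\preceq1$.

Now test the equation for $u$ with $(\bar u-\bar u(x))1_{\mathcal T_x}$. For $\mathcal W(x)=\int_{\mathcal T_x}S|u'|^2$, Lemma 2 and Cauchy–Schwarz give $\mathcal W\preceq\mathcal W^{1/2}\pi^{1/2}+\pi$. So $\mathcal W\preceq\pi$. Integrating (A.6) over $\mathcal T_x$ gives $J_z\preceq\pi$. Then $\sigma u'=2J_z/(\sigma\pi)\preceq1$, and $J_z'\preceq\pi$.

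For any $y\in L^2$, let $u^y$ be the resolvent applied to $y$. Then $\langle G,y\rangle=\Xi(u^y)$. This is at most $C(1+|z|)\|y\|_{p/(p-1)}$, by the local bound near $x_0$ or by Hölder's inequality. Hence $\|G\|_p\le C(1+|z|)$, and integrating (A.6) over the tails gives $H\preceq\pi$.

Finally, $G'=-(2m/\sigma)G+H/S$, where $H/S\preceq1$. On the same short intervals, $\sup|G|\le Cl^{-1}\int|G|+C\int|H/S|$, so $G\preceq1$. The bounds on $\sigma G'=2H/(\sigma\pi)-2mG$ and on $H'$ follow. *Q.E.D.*

LEMMA 6: *The price $B(x,t)$ of a discount bond satisfies $B'(x,t)<0$ for all $x$ and all $t>0$.*

PROOF: We have $B>0$. Pathwise comparison of risk-neutral solutions gives $v=B'\le0$. By interior regularity, we may differentiate the pricing equation:

$$\partial_tv=\tfrac12\sigma^2v''+(\sigma\sigma'+\mu-m\sigma)v'+\{(\mu-m\sigma)'-R\}v-RB.$$

A zero of $v$ would be an interior maximum, where $\partial_tv=v'=0$ and $v''\le0$. The equation would then give $0\le-RB<0$. *Q.E.D.*

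### Distance Between Nearby Models

LEMMA 7: *For $k$ and $k+j$ in a small closed ball around $0$ in $\mathcal K$, the laws of $(X_0,\dots,X_n)$ under models $k$ and $k+j$ differ by at most $Cn^{1/2}\|j\|$ in total variation.*

PROOF: All constants are uniform over the ball. Let $x\in[x_0-1,x_0+1]$, $0<t\le1$ and $i,l\in\{0,1\}$.

*Step 1.* For a Borel set $A$ and $v(t,x)=P_t1_A(x)$, we claim that

$$|\partial_t^l\partial_x^iv(t,x)|^2\le Ct^{-2l-i}\,v(t,x)\,v(2t,x). \tag{A.7}$$

Parabolic rescaling reduces the claim to $t=1$. Put $v_1=v(1,x)$ and $v_2=v(2,x)$, so that $v_1\le Cv_2$. We may suppose both are positive.

By Harnack's inequality, $v\le Cv_2$ near $(1,x)$. Time derivatives of $v$ solve the same equation as $v$. By the Schauder estimates, all $\partial_t^a\partial_x^iv$ with $a\le3$ are therefore bounded by $Cv_2$ near $(1,x)$.

For small $r$, Harnack's inequality also gives $v\le Cv_1$ on $[1-3r^2,1-r^2]\times[x-r,x+r]$. Hence $|\partial_t^a\partial_x^iv(1-2r^2,x)|\le Cv_1r^{-2a-i}$. A first-order Taylor expansion in time from $1-2r^2$ now yields

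$$|\partial_t^l\partial_x^iv(1,x)|\le C(v_1r^{-3}+v_2r^4).$$

Taking $r=c(v_1/v_2)^{1/6}$ proves (A.7).

Divide (A.7) by $v(t,x)$ and sum over a finite partition. The values $v(2t,x)$ add up to one. By Cauchy–Schwarz, every simple function $f$ satisfies

$$|\partial_t^l\partial_x^iP_tf(x)|\le Ct^{-l-i/2}\{P_tf^2(x)\}^{1/2}. \tag{A.8}$$

*Step 2.* Consider the path of models $k+\vartheta j$, $0\le\vartheta\le1$. Their forms have a common domain and depend analytically on $\vartheta$, so $P$ is differentiable in operator norm (Kato (1976, Chapters VII and IX)). For simple $f,g$, write $f_t=P_tf$ and $g_t=P_tg$, and let a dot denote the time derivative. Duhamel's formula, $\partial_\vartheta S=-S^2j'$ and $(Sf_t')'=\pi\dot f_t$ give

$$\partial_\vartheta\langle f,Pg\rangle=\int_0^1\!\!\int j'\,Sf_t'\,Sg_{1-t}'\,dx\,dt=-\int_0^1\!\!\int jS\pi\,\{\dot f_tg_{1-t}'+f_t'\dot g_{1-t}\}\,dx\,dt.$$

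In the first product, integrate by parts in time on $[0,1/2]$:

$$\int_0^{1/2}\dot f_tg_{1-t}'\,dt=f_{1/2}g_{1/2}'-fg_1'+\int_0^{1/2}f_t\dot g_{1-t}'\,dt.$$

Treat the second product symmetrically on $[1/2,1]$. After this, time derivatives occur only at times at least $1/2$. The only singular factors that (A.8) produces are $t^{-1/2}$ and $(1-t)^{-1/2}$, which are integrable.

Let $\Phi$ be a finite sum of products $f(X_0)g(X_1)$. Given $X_t=x$, the variables $X_0$ and $X_1$ are independent, with laws $P_t(x,\cdot)$ and $P_{1-t}(x,\cdot)$ by reversibility. The norm of a tensor product of two linear functionals on $L^2$ spaces is the product of their norms. Each of the terms above, summed over the products in $\Phi$, is thus bounded by an integrable function of $t$ times

$$\int|j(x)|\,E(\Phi^2\mid X_t=x)^{1/2}\pi(x)\,dx\le\|j\|(E\Phi^2)^{1/2}.$$

The boundary terms obey the same bound. Hence $|\partial_\vartheta E\Phi|\le C\|j\|(E\Phi^2)^{1/2}$.

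*Step 3.* By the Riesz theorem, $\partial_\vartheta E\Phi=E\{\Phi\,Y(X_0,X_1)\}$ for some $Y$ with $EY^2\le C\|j\|^2$. The law of $X_0$ does not depend on $\vartheta$, so $E(Y\mid X_0)=0$. For a finite union $A$ of rectangles in $\mathbb R^{n+1}$, the product rule gives

$$\partial_\vartheta\Pr(A)=E\Big\{1_A\sum_{i=1}^nY(X_{i-1},X_i)\Big\}.$$

The summands are martingale differences, so this is at most $Cn^{1/2}\|j\|$ in absolute value. Integrate over $\vartheta$. Since these sets form a generating algebra, the bound extends to all Borel sets. *Q.E.D.*

## APPENDIX 4: PROOFS OF THE MAIN RESULTS

PROOF OF LEMMA 1: By linearity, it suffices to treat one security. Set $\hat\pi=\hat S=0$ off $D$, so that $e_\pi=e_S=-1$ there. Put $e=|e_\pi|+|e_S|+|\lambda-\lambda_0|$. This function is bounded and $\|e\|\le C\eta$. By Hölder's inequality,

$$\|e\pi^{-\varepsilon}\|\le C\eta^{1-C\varepsilon}. \tag{A.9}$$

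In this proof, constants may contain powers of $1+|z|$.

*An energy bound.* Let $\hat{\mathfrak b}_z$ be the form built from $(\hat\pi,\hat S,\lambda)$. It satisfies (A.5) with the norms restricted to $D$. Let $\hat u$ solve $\hat{\mathfrak b}_z(\hat u,v)=\int\hat fv\hat\pi$, where $\hat f=f$ for a direct claim. Then $\hat U=\mathcal I[\hat u(x_0)]$.

Put $\xi=\hat u-u$ on $D$, and extend $\xi$ continuously by constants. Since $\pi(D)\ge1/2$ for small $\eta$, the Poincaré inequality bounds $\|\xi\|+\|\sigma\xi'\|$ by a constant times the $\mathbb H$-norm of $\xi$ on $D$. With $\Delta=\hat{\mathfrak b}_z-\mathfrak b_z$,

$$\hat{\mathfrak b}_z(\xi,v)=\int(\hat f\hat\pi-f\pi)v-\Delta(u,v). \tag{A.10}$$

The three coefficients of $\Delta$ are bounded by $Ce$ times $S$, $\sigma\pi$ and $(1+R)\pi$, respectively. By Lemma 5 and (A.9), the right side of (A.10) is at most

$$C\{\eta^{1-\varepsilon}+\|(\hat f-f)1_D\|\}(\|v\|+\|\sigma v'\|).$$

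Taking $v=\bar\xi$ gives

$$\|\xi\|+\|\sigma\xi'\|\le C\eta^{1-\varepsilon}+C\|(\hat f-f)1_D\|. \tag{A.11}$$

The same bound holds for $\sup|\xi|$ on compact sets. It also holds for $|\hat J_z(x_0)-J_z(x_0)|$, as one sees by integrating (A.6) and its counterpart for $\hat u$ from the left end up to $x_0$.

Applying $\mathcal I$ proves (4.3) for direct claims. For a bond it also shows that $\hat B-B$ is $O(\eta^{1-\varepsilon})$, both in $L^2$ on $D$ and uniformly on compact sets. For an option $|\hat f-f|\le|\hat B-B|$, so (A.11) gives (4.3) again. These bounds are uniform in $\lambda_0\in\Lambda$.

*Direct claims.* By (A.10) and the definition of $G$,

$$\Xi(\xi)=\mathfrak b_z(\xi,G)=\int(\hat f\hat\pi-f\pi)G-\Delta(u,G)-\Delta(\xi,G). \tag{A.12}$$

The last term is $O(\eta^{2-\varepsilon})$ by Lemma 5, (A.9) and (A.11). In the other terms, the integrals over $D^c$ are $O(\eta^{2-\varepsilon})$, because $e\ge1$ there. On $D$, use

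$$(\lambda\cdot\ell)\sqrt{(1+e_\pi)(1+e_S)}-m=\tfrac12m(e_\pi+e_S)+(\lambda-\lambda_0)\cdot\ell+O(e^2).$$

Since $u'/\varphi'=J_z/N$, we obtain the expansion (4.2) for $\mathcal I[\Xi(\xi)]$, with

$$\alpha=\mathcal I\big[fG-(z+R)uG-\tfrac12m\sigma u'G\big],$$

$$\omega=\mathcal I\Big[\frac{J_z}N\big(H-\tfrac12m\sigma\pi G\big)\Big],\qquad U_\lambda=-\mathcal I\Big[\int\ell\sigma\pi u'G\Big].$$

Lemmas 2 and 5 show that the integrand of $\alpha$, the ratio $J_z/N$ and its derivative are all $\preceq1$. So is $(H-\frac12m\sigma\pi G)/S=H/S-mG/\sigma$. By A2(iii), the function $H-\frac12m\sigma\pi G$ and its derivative off $x_0$ are $\preceq\pi^{1-\theta/2}$. This gives the bounds in (4.4).

When $\Xi$ is evaluation at $x_0$, the jump of $\omega$ is $-\mathcal I[J_z(x_0)]/N(x_0)=-U'/\varphi'(x_0)$. This proves the lemma for direct claims. When $\Xi=\langle w,\cdot\rangle$, the same expansion holds and $\omega$ has no jump. In that case the part of $\langle w,\xi\rangle$ off $D$ is $O(\eta^{2-\varepsilon})$.

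*Bond options.* Now (A.12) has the additional term $\int_D(\hat g-g)\bar G\hat\pi$ after inversion, where $\hat g=(\hat B-K^*)^+$ and $\bar G=\mathcal I[G]$. The function $\bar G$ represents $g\mapsto Q_Tg(x_0)$. It does not depend on $\Gamma$, and is therefore slow. Replacing $\hat\pi$ by $\pi$ costs $O(\eta^{2-\varepsilon})$. With $y=\hat B-B$,

$$|\hat g-g-y1\{B>K^*\}|\le|y|\,1\{|B-K^*|\le|y|\}.$$

By Lemma 6, $B$ equals $K^*$ at one point $x^*$, and $|B(x)-K^*|\ge c\min(1,|x-x^*|)$.

On $[x^*-1,x^*+1]$, the right side is $O(\eta^{1-\varepsilon})$ and vanishes off a set of length $O(\eta^{1-\varepsilon})$. Elsewhere it vanishes unless $|y|\ge c$, and Hölder's and Chebyshev's inequalities give

$$\int_D|y|1\{|y|\ge c\}|\bar G|\pi\le C\|y1_D\|^{2-\varepsilon}.$$

Up to $O(\eta^{2-\varepsilon})$, the additional term is thus $\int_D(\hat B-B)w\pi$, with $w=\bar G1\{B>K^*\}$. We have just expanded such terms, and they add no jump to $\omega$. *Q.E.D.*

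PROOF OF THEOREM 1: Fix $\varepsilon$ in Lemma 1 small relative to $\delta$. By Lemma 4, $\eta_n^{2-\varepsilon}=o_p(n^{-1/2})$. Note that $|\omega\varphi'|=|\omega/S|N\le C\pi^{1-2\varepsilon}$, and that $\pi^{-\varepsilon}\le n^\varepsilon$ on $D^+$. Lemma 4(ii)–(iii) then turns (4.2) into

$$\hat U-U=\int_D\alpha\pi\tilde e-\int_D\omega\varphi'e_N+\int_D\omega(\hat\varphi-\varphi)'+o_p(n^{-1/2}). \tag{A.13}$$

In the first two integrals we may replace $D$ by $D^-$. By Cauchy–Schwarz, this costs $O_p(n^{C\varepsilon}\tau_2^{1/2}n^{-1/4-5\delta/2})=o_p(n^{-1/2})$. The first integral is then asymptotically linear by Lemma 4(i).

By (A.4) and Fubini's theorem, the second becomes

$$\frac{\hat\nu-\nu}\nu\int_{D^-}\omega\varphi'+\hat\nu\,\big\langle\Omega_n,\ d+\varphi_n\tilde e+(\tilde\varphi-\varphi_n)\tilde e\big\rangle,\qquad \Omega_n(y)=\int_0^y\frac\omega S1_{D^-}.$$

We have $|\Omega_n(y)|\le C|y|\pi(y)^{-\varepsilon}$. So $\Omega_n$ converges in $L^4$ and $\Omega_n\varphi_n$ converges in $L^2$. Since also $\sup|\Omega_n|\le n^{C\varepsilon}$, the term with $(\tilde\varphi-\varphi_n)\tilde e$ is $O^*(n^{C\varepsilon}\tau_1^{1/2}n^{-1/3})=o_p(n^{-1/2})$. The other terms are asymptotically linear by Lemmas 3(i), 3(ii) and 4(i).

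Integrate the third integral by parts. By (4.4), it equals

$$\frac{U'}{\varphi'(x_0)}(\hat\varphi-\varphi)(x_0)+\big[\omega(\hat\varphi-\varphi)\big]_{\partial D}-\int_D\omega'(\hat\varphi-\varphi).$$

On $D$ we have $\hat\varphi-\varphi=K_h*d+O(h^{s+2}\pi^{-\varepsilon})$. The second summand contributes $O(h^{s+2})$ to the last two terms.

At the ends of $D$, $|K_h*d|\le C(h\pi)^{-1/2}\|d\|$. The remaining boundary term is therefore

$$O^*\big(n^{C\varepsilon}\tau_2^{(1-\theta)/2}h^{-1/2}\tau_1^{1/2}\big)=O^*\big(n^{C\varepsilon-1/2-(1-\theta-4\beta-2\delta)/4}\big).$$

This is $o_p(n^{-1/2})$, because $1-\theta-4\beta>1/3$.

Since $\theta<1/2$, we have $\omega'/\pi\in L^4$. Replacing $D$ by $D^-$ in $\int_D\omega'(K_h*d)$ therefore costs $O^*(\tau_2^{1/4}\tau_1^{1/2})=o_p(n^{-1/2})$. The resulting integral is $\langle w_n,d\rangle$, with $w_n=\{K_h*(\omega'1_{D^-})\}/\pi$. As in the proof of Lemma 4(i), $w_n\to\omega'/\pi$ in $L^4$. Lemma 3(ii) now gives (4.6).

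Finally, $(\hat\varphi-\varphi)(x_0)=(K_h*d)(x_0)+O(h^{s+2})$. Parts (i) and (ii) follow from Lemma 3(iii). In part (iii), the first term of (4.6) vanishes and $h^{s+2}=o(n^{-1/2})$. *Q.E.D.*

PROOF OF THEOREM 2: We treat A6(b). Under A6(a), delete the coordinates $\lambda$ throughout.

By the uniform bound (4.3), $\mathbf U(\lambda)$ is continuous, $\hat{\mathbf U}(\lambda)$ converges to it uniformly in probability, and $\sup_\lambda|\hat{\mathbf J}(\lambda)|=O_p(1)$. Since $|\zeta|\le1/\log n$, the criterion (4.7) converges uniformly to $|\mathbf U(\lambda)-\mathbf U(\lambda_0)|^2$. Hence $\hat\lambda$ is consistent.

Put $\zeta_n=(\hat\varphi-\varphi)(x_0)/N(x_0)$. By Lemma 3(iii), $\zeta_n=O_p((nh)^{-1/2})=O_p(n^{-5/12})$. The integral in (4.2) does not depend on $\lambda$. By Theorem 1 it equals $J\zeta_n+\Psi_n+o_p(n^{-1/2})$.

Write $t=(\lambda-\lambda_0,\ \zeta_n-\zeta)$, so that $\eta\le\eta_n+|t|$ and $|\zeta|\le|\zeta_n|+|t|$. By (4.2) and (4.3), for every portfolio and uniformly over small $t$,

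$$\hat U(\lambda)-\zeta\hat J(\lambda)-U=(U_\lambda,J)\cdot t+\Psi_n+O(|t|^{2-\varepsilon})+o_p(n^{-1/2}). \tag{A.14}$$

Here we used $(\eta_n+|\zeta_n|)^{2-\varepsilon}=o_p(n^{-1/2})$.

Let $\mathbf A=[\mathbf U_\lambda,\mathbf J]$, and let $\hat t=o_p(1)$ correspond to $(\hat\lambda,\hat\zeta)$. Apply (A.14) to the benchmarks. Comparing the criterion at $\hat t$ and at $t=0$, and using the rank condition, gives $\hat t=O_p(n^{-1/2})$.

Now compare it at $\hat t$ and at $t^*=-(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top\boldsymbol\Psi_n$. Both $0$ and $t^*$ are feasible with probability tending to one. We get

$$|\mathbf A(\hat t-t^*)|^2=|\mathbf A\hat t+\boldsymbol\Psi_n|^2-|\mathbf At^*+\boldsymbol\Psi_n|^2\le o_p(n^{-1}).$$

Thus $\hat t=t^*+o_p(n^{-1/2})$, and (A.14) yields

$$U^*-U=\Psi_n-(U_\lambda,J)\cdot(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top\boldsymbol\Psi_n+o_p(n^{-1/2}).$$

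This is asymptotically linear, and so is $\hat\lambda-\lambda_0$. Joint normality follows from (F1) and the Cramér–Wold device. *Q.E.D.*

PROOF OF THEOREM 3: Take a closed ball around $0$ inside the given one. Make it small enough that Lemma 7 applies, $U_k'\ne0$ throughout, and all exercise prices stay strictly inside the range of their bond prices. This is possible by (4.3). Suppose that $T_n-U_k=O_p(a_n)$ under every model in the ball. Then the ball is the union over integers $q\ge1$ of

$$\mathcal F_q=\{k:\ \Pr\nolimits_k(|T_n-U_k|>qa_n)\le1/4\text{ for all }n\ge q\}.$$

The map $k\mapsto U_k$ is continuous by (4.3). For fixed $n$, the law of the data is continuous in total variation by Lemma 7. Each $\mathcal F_q$ is therefore closed. By Baire's theorem, some $\mathcal F_q$ contains an open ball, with center $k_0$, say.

Let $K_0$ be smooth and supported in $[-1,1]$, with $K_0(0)=1$. Put $h_n=n^{-1/(2s+5)}$ and

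$$j_n(x)=c_0h_n^{s+2}K_0((x-x_0)/h_n).$$

Both $\|j_n\|_{C^{s+2}}$ and $n^{1/2}\|j_n\|$ are at most $Cc_0$. For small $c_0>0$, it follows that $k_0+j_n\in\mathcal F_q$, and that the laws under $k_0$ and $k_0+j_n$ differ by at most $1/4$ on every event.

Apply Lemma 1 at model $k_0$, with $D=\mathbb R$ and $e_\pi=0$. Here $e_S=-Sj_n'+O((j_n')^2)$ and $\eta^2=O(h_n^{2s+3})$. Integrating by parts and using the jump in (4.4),

$$U_{k_0+j_n}-U_{k_0}=\int\omega Nj_n'+o(h_n^{s+2})=c_0J_{k_0}h_n^{s+2}+o(h_n^{s+2}),$$

where $J_{k_0}\ne0$ is the scaled delta in model $k_0$.

For large $n$, this difference exceeds $2qa_n$ in absolute value. The event $\{|T_n-U_{k_0}|\le qa_n\}$ then has probability at least $3/4$ under $k_0$ and at most $1/4$ under $k_0+j_n$. This contradicts the total variation bound. *Q.E.D.*

## REFERENCES

AÏT-SAHALIA, Y. (1996a): "Nonparametric Pricing of Interest Rate Derivative Securities," *Econometrica*, 64, 527–560.

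——— (1996b): "Testing Continuous-Time Models of the Spot Interest Rate," *Review of Financial Studies*, 9, 385–426.

ANDERSEN, T. G., N. FUSARI, AND V. TODOROV (2015): "Parametric Inference and Dynamic State Recovery from Option Panels," *Econometrica*, 83, 1081–1145.

BANDI, F. M., AND P. C. B. PHILLIPS (2003): "Fully Nonparametric Estimation of Scalar Diffusion Models," *Econometrica*, 71, 241–283.

BERBEE, H. C. P. (1979): *Random Walks with Stationary Increments and Renewal Theory*. Amsterdam: Mathematisch Centrum.

CHEN, X., AND T. M. CHRISTENSEN (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions," *Journal of Econometrics*, 188, 447–465.

CHEN, X., L. P. HANSEN, AND M. CARRASCO (2010): "Nonlinearity and Temporal Dependence," *Journal of Econometrics*, 155, 155–169.

CHEN, X., L. P. HANSEN, AND J. A. SCHEINKMAN (2009): "Nonlinear Principal Components and Long-Run Implications of Multivariate Diffusions," *Annals of Statistics*, 37, 4279–4312.

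CHOROWSKI, J. (2018): "Nonparametric Volatility Estimation in Scalar Diffusions: Optimality across Observation Frequencies," *Bernoulli*, 24, 2934–2990.

CHRISTENSEN, T. M. (2017): "Nonparametric Stochastic Discount Factor Decomposition," *Econometrica*, 85, 1501–1536.

DAVIES, E. B. (1989): *Heat Kernels and Spectral Theory*. Cambridge: Cambridge University Press.

GOBET, E., M. HOFFMANN, AND M. REISS (2004): "Nonparametric Estimation of Scalar Diffusions Based on Low Frequency Data," *Annals of Statistics*, 32, 2223–2253.

GORDIN, M. I., AND B. A. LIFŠIC (1978): "The Central Limit Theorem for Stationary Markov Processes," *Soviet Mathematics Doklady*, 19, 392–394.

HANSEN, L. P., J. A. SCHEINKMAN, AND N. TOUZI (1998): "Spectral Methods for Identifying Scalar Diffusions," *Journal of Econometrics*, 86, 1–32.

KAC, I. S., AND M. G. KREIN (1958): "Criteria for the Discreteness of the Spectrum of a Singular String," *Izvestiya Vysshikh Uchebnykh Zavedenii, Matematika*, no. 2, 136–153.

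KATO, T. (1976): *Perturbation Theory for Linear Operators*, Second Edition. Berlin: Springer.

KRISTENSEN, D. (2008): "Estimation of Partial Differential Equations with Applications in Finance," *Journal of Econometrics*, 144, 392–408.

——— (2010): "Pseudo-Maximum Likelihood Estimation in Two Classes of Semiparametric Diffusion Models," *Journal of Econometrics*, 156, 239–259.

LIEBERMAN, G. M. (1996): *Second Order Parabolic Differential Equations*. Singapore: World Scientific.

MCLEISH, D. L. (1974): "Dependent Central Limit Theorems and Invariance Principles," *Annals of Probability*, 2, 620–628.

NICKL, R. (2024): "Consistent Inference for Diffusions from Low Frequency Measurements," *Annals of Statistics*, 52, 519–549.

NICKL, R., AND J. SÖHL (2017): "Nonparametric Bayesian Posterior Contraction Rates for Discretely Observed Scalar Diffusions," *Annals of Statistics*, 45, 1664–1693.

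OUHABAZ, E. M. (2005): *Analysis of Heat Equations on Domains*. Princeton: Princeton University Press.

PEARSON, N. D., AND T.-S. SUN (1994): "Exploiting the Conditional Density in Estimating the Term Structure: An Application to the Cox, Ingersoll, and Ross Model," *Journal of Finance*, 49, 1279–1304.

POLITIS, D. N., AND J. P. ROMANO (1994): "Large Sample Confidence Regions Based on Subsamples under Minimal Assumptions," *Annals of Statistics*, 22, 2031–2050.

TROPP, J. A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.
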